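# Convex Instance-wise AUC Optimization Beyond the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

With the square surrogate, the pairwise AUC risk equals a convex-concave saddle problem with one term per instance. Many scalable AUC methods rest on this identity, but its known extensions to general surrogates lose convexity in the model. In this paper, we show that convexity can be kept at an additive cost. Our main theorem states that every smooth, strongly convex objective that depends on the scores through finitely many moments has an exact convex-concave instance-wise formulation. Neither the moment functions nor the outer function need be convex. For scalar scores, the number of auxiliary variables is polynomial in the number of moments and the condition number. It follows that a surrogate with positive second derivative has an exact convex formulation on every bounded score range if and only if it is an exponential polynomial. The number of variables needed on each side of the saddle is the rank of the loss, up to an additive term that depends only on its conditioning. For the logistic loss on a score range of length $R\ge1$, the optimal number is $\Theta(R\log(1/\varepsilon))$ as the error $\varepsilon$ tends to zero.

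## Introduction

The Area Under the ROC Curve (AUC) is the probability that a positive instance is scored above a negative one. It is a natural objective when ranking matters more than classification, as in personalized attribute learning. Its surrogate risks are averages over pairs, so a user who labels $n_+$ positive and $n_-$ negative images contributes $n_+n_-$ terms.

For the square surrogate, the pairs can be removed. Yang et al. (2019) do this in their multi-task model by exploiting the Laplacian of the positive-negative graph. Ying, Wen, and Lyu (2016) write the same risk as a saddle problem with one term per instance and three auxiliary variables. That problem is convex-concave, so standard stochastic and distributed solvers apply to it. However, the square loss penalizes pairs that are ranked correctly by a wide margin, and one would like to use other surrogates. Two issues arise.

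The first is separation. A general loss is not determined by class means and second moments, as Chen et al. (2026) recently pointed out for the logistic and hinge losses. Polynomial approximation addresses this issue by introducing higher moments.

The second is convexity. The risk is then a nonconvex function of nonconvex moments. It is convex only through cancellation between different instances, whereas an instance-wise formulation needs every term to be convex on its own. The existing formulation for general losses is only weakly convex (Yang et al. 2020).

Our goal is to resolve the second issue. Our contributions are as follows. a) We prove a lifting theorem: for a smooth objective of finitely many moments, strong convexity of the whole objective suffices for an exact convex-concave instance-wise formulation. b) For AUC surrogates with positive curvature, we characterize when such a formulation exists and determine its size up to an additive term. c) For analytic surrogates with positive curvature, we obtain error $\varepsilon$ with $O(\log(1/\varepsilon))$ variables, and we prove a matching lower bound for the logistic loss.

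## Related Work

**AUC optimization without pairs.** Gao et al. (2013) optimize the square surrogate from class statistics. The saddle formulation of Ying, Wen, and Lyu (2016) has led to stochastic, federated and deep variants, surveyed by Yang and Ying (2022). Calders and Jaroszewicz (2007) separate the pairs by polynomial approximation. The work closest to ours is Yang et al. (2020), which uses Bernstein polynomials to obtain a weakly convex saddle problem for general losses. Our formulations differ in that 1) every term is jointly convex in the score and the minimized variables, and 2) their size is matched by lower bounds. Gopalan et al. (2025) prove spectral lower bounds for estimating pairwise expectations in a communication model. Our lower bound also uses singular values, but its model and proof are different.

**Convex lifts.** Saddle formulations of compositional objectives normally use convexity of the individual layers (Zhang and Lan 2020). We assume convexity only of the composition, in the spirit of displacement convexity (McCann 1997). Our passage from a low-rank certificate to a formulation follows the factorization idea of Yannakakis (1991) and Gouveia, Parrilo, and Thomas (2013). Using curvature to pass from local to global lifts goes back to Helton and Nie (2009). We also borrow the threshold variables of Rockafellar and Uryasev (2000) and the random features of Rahimi and Recht (2007). The latter serve as an approximate equality test, as in fingerprinting (Buhrman et al. 2001).

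## Model Formulation

In this section, we define instance-wise formulations and the class of objectives that we lift.

### Notations

We write $|\cdot|$ for the Euclidean norm and the associated operator norms, and $\|f\|_{C^j}$ for the largest sup-norm of the derivatives of order $0,\dots,j$. The letter $C$ denotes an absolute constant that may change from line to line. An *exponential polynomial* is a real function $\sum_j p_j(z)e^{c_jz}$, where the sum is finite, the $p_j$ are polynomials and $c_j\in\mathbb C$.

### Problem Settings

There are $J$ labels, and scores lie in a compact convex set $I$. A *state* $P=(P_\sigma)$ consists of one score distribution for each label $\sigma$. For AUC, the labels are $\pm$, the range is $I=[0,R]$, and the risk of a continuous loss $\ell$ is
$$F_\ell(P)=\mathbb E\,\ell(S-T),\qquad S\sim P_+,\ T\sim P_-\ \text{independent}.$$
This covers both empirical and population risks.

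**Definition 1.** A *convex formulation* of $F$ with size $(k_1,k_2)$ and error $\varepsilon$ consists of compact convex sets $\Theta\subset\mathbb R^{k_1}$, $\mathcal A\subset\mathbb R^{k_2}$ and continuous functions $f_\sigma(x,\theta,\alpha)$, jointly convex in $(x,\theta)$ and concave in $\alpha$, such that for every state $P$,
$$\Big|\min_{\theta\in\Theta}\max_{\alpha\in\mathcal A}\sum_\sigma \mathbb E_{X\sim P_\sigma}f_\sigma(X,\theta,\alpha)-F(P)\Big|\le\varepsilon .$$
It is *exact* if $\varepsilon=0$. We write $N(\ell,\varepsilon)$ for the least $\max(k_1,k_2)$ over convex formulations of $F_\ell$ with error $\varepsilon$.

With linear scores, such a formulation is convex in the model and $\theta$ jointly.

Let $\rho(\ell)$ be the rank of the kernel $\ell(s-t)-\ell(s)-\ell(-t)+\ell(0)$ on $[0,R]^2$. Separation alone is easy when this rank is finite. If the kernel is $\langle p_+(s),p_-(t)\rangle$ and $\bar p_\pm$ are the class means of $p_\pm$, then
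$$\langle\bar p_+,\bar p_-\rangle=\min_\theta\max_\alpha\ \langle\alpha+\theta,\bar p_+\rangle+\langle\alpha-\theta,\bar p_-\rangle+|\theta|^2-|\alpha|^2. \tag{1}$$
The terms $\langle\alpha\pm\theta,p_\pm(x)\rangle$ generally destroy joint convexity.

### Convex Moment Objectives

Let $I$ be the unit ball of $\mathbb R^D$. We write $\mathbb E_P$ for expectation over a uniform label $\sigma$ and a score $X\sim P_\sigma$. Functions of a score may depend on its label, which we suppress, and all couplings preserve labels. Consider
$$F(P)=\Phi(u),\qquad u=\mathbb E_P\,\phi(X)\in\mathbb R^r,$$
and put $\Psi_P(x)=\langle\nabla\Phi(u),\phi(x)\rangle$. We write $\nabla\phi$ for the $r\times D$ Jacobian, and we make two assumptions.

**(A1)** The maps $\phi$ and $\Phi$ are $C^3$ on the respective unit balls, $|\phi|\le1$, and their derivatives of orders one to three have norm at most $1$.

**(A2)** There is $\mu\in(0,1]$ such that, for every state $P$ and every bounded random vector $\xi$ defined jointly with $(\sigma,X)$,
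$$\mathbb E\langle\xi,\nabla^2\Psi_P(X)\xi\rangle+\langle v,\nabla^2\Phi(u)v\rangle\ge\mu\,\mathbb E|\xi|^2,\qquad v=\mathbb E\,\nabla\phi(X)\xi .$$

The bounds in (A1) are a normalization. The left side of (A2) is the second derivative of $F$ when the scores move with velocity $\xi$. Thus (A2) says that $F$ is $\mu$-strongly convex in the scores.

## Construction

We build formulations from low-rank certificates of the tangent inequality for $F$. For two states $P,\tilde P$ with moment vectors $u,\tilde u$, write $\delta=\tilde u-u$, so that $|\delta|\le2$.

**Definition 2.** A *certificate* assigns to each pair $(P,\tilde P)$ functions $A,B$ such that
$$\langle\nabla\Psi_P(x),\tilde x-x\rangle\le A(\tilde x)+B(x) \tag{2}$$
for all $x,\tilde x\in I$ with the same label. Its *gap* is
$$\operatorname{gap}(P,\tilde P)=\mathbb E_{\tilde P}A+\mathbb E_PB-F(\tilde P)+F(P).$$
It has *size* $k$ if
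$$A(\tilde x)=\langle\lambda(P),g(\tilde P,\tilde x)\rangle,\qquad B(x)=\langle\nu(P,x),h(\tilde P)\rangle$$
for bounded $\mathbb R^k$-valued maps $\lambda,g,\nu,h$ that are Borel in the score.

**Proposition 1.** *A certificate of size $k$ whose gap is never positive yields an exact convex formulation of size $(k,k)$.*

We give two certificates. The first is accurate when the moments are close. The second has a small error everywhere, but that error need not vanish at $\delta=0$.

**Proposition 2 (Local certificate).** *There is a certificate of size $(r+1)^4$ with*
$$\operatorname{gap}\le-\tfrac\mu4|\delta|^2+\Lambda|\delta|^3,\qquad \Lambda=2\cdot10^6\mu^{-11}.$$

**Proposition 3 (Global certificate).** *For every integer $m\ge1$, there is a certificate of finite size with*
$$\operatorname{gap}\le-\tfrac\mu2|\delta|^2+\tfrac4m .$$
*If $D=1$, its size is at most $J(m+2)$.*

It remains to switch between the two. Partitioning the moment space would cost a factor exponential in $r$. The next result avoids this cost.

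**Proposition 4 (Switch).** *Let $0<\eta<1$ and $\Gamma=36r^2\eta^{-4}$. There is a function $\omega(u,\tilde u)\in[0,1]$ such that, on the unit ball,*
$$\omega\,|\delta|\le\eta,\qquad 1-\omega\le\Gamma|\delta|^2 .$$
*It is a sum of at most $(Cr/\eta)^C$ products of a bounded function of $u$ and a bounded function of $\tilde u$.*

## Theoretical Analysis

All proofs are given in the Supplementary Materials.

### The Lifting Theorem

**Theorem 1.** *Every objective satisfying (A1) and (A2) has an exact convex formulation. If $D=1$, one can take $k_1,k_2\le(CJr/\mu)^C$, with Lipschitz constants and domain diameters bounded in terms of $J,r,\mu$.*

**Remark 1.** Convexity of $F$ in the scores is necessary for an exact convex formulation, since averaging, maximization and partial minimization preserve convexity. Theorem 1 is a converse under strong convexity. It is not restricted to pairwise objectives.

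### Exact Formulations of AUC

If $\ell$ is smooth and $\ell''>0$ on $[-2R,2R]$, define
$$L=\max_{0\le j\le9}\ \max_{|z|\le2R}R^j|\ell^{(j)}(z)|,\qquad \kappa=\frac{L}{R^2\min_{|z|\le2R}\ell''(z)} .$$

**Theorem 2.**

1. *For every continuous loss, an exact convex formulation has $k_1,k_2\ge\rho(\ell)$. Moreover, $\rho(\ell)<\infty$ if and only if $\ell$ agrees with an exponential polynomial on $[-R,R]$.*
2. *If $\ell$ is an exponential polynomial with $\ell''>0$ on $[-2R,2R]$, then*
$$\rho(\ell)\le N(\ell,0)\le\rho(\ell)+C\kappa^C .$$
*The Lipschitz constants and domain diameters are bounded in terms of $R,L,\kappa$, independently of $\rho(\ell)$.*

*In particular, a $C^2$ loss with $\ell''>0$ on $\mathbb R$ has an exact convex formulation for every $R$ if and only if it is an exponential polynomial.*

**Remark 2.** The lower bound does not use convexity in the score, and (1) attains it when that requirement is dropped. Hence convexity in the model costs at most $C\kappa^C$ extra variables on each side, however large the rank is.

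### Approximate Formulations

**Theorem 3.** *Let $\ell$ be real analytic near $[-2R,2R]$, with $\ell''>0$ there. Then $N(\ell,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$, with Lipschitz constants and domain diameters independent of $\varepsilon$. For $\ell(z)=\ln(1+e^{-z})$, every $R\ge1$ and all sufficiently small $\varepsilon$,*
$$\frac R{10}\ln\frac1\varepsilon\ \le\ N(\ell,\varepsilon)\ \le\ R\ln\frac1\varepsilon .$$

**Remark 3.** In the model of Yang et al. (2019), each user's score is linear in the consensus, group and personal factors. Restrict these factors to a compact convex set and give each user a copy of $(\theta,\alpha)$. The logistic AUC risk then becomes a convex-concave problem with one term per annotation, up to error $\varepsilon$ per user. Each user needs $O(\log(1/\varepsilon))$ extra variables, regardless of the number of annotations or features. The regularizers are unaffected, so a nonconvex regularizer remains nonconvex.

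**Remark 4.** These are representation theorems. The exponent $C$ is large, and for the logistic loss $\kappa$ grows exponentially with $R$. One part of $f_\sigma$ is defined by the data-independent optimization problem (4) below, for which we give no efficient algorithm. Theorem 2 excludes exact formulations of the hinge and squared hinge losses when the breakpoint lies in $(-R,R)$. It leaves open the convex exponential polynomials whose second derivative has zeros.

## Conclusion

For smooth, strongly convex moment objectives, convexity of the average can be turned into convexity of every instance's term. The convex-concave form of square-loss AUC therefore extends exactly to all exponential polynomials with positive curvature. It extends to the logistic loss with an optimal, logarithmic number of variables. The main remaining problem is to find formulations of this size that are also cheap to evaluate.

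# Supplementary Materials

## Certificates

**Lemma 1.** *Under (A1) and (A2), the first and third derivatives of $\Psi_P$ have norm at most $1$, and $\nabla^2\Psi_P\succeq\mu\,\mathrm{Id}$ throughout $I$. For every coupling $(X,\tilde X)$ of $P$ and $\tilde P$,*
$$\mathbb E\langle\nabla\Psi_P(X),\tilde X-X\rangle\le F(\tilde P)-F(P)-\tfrac\mu2|\delta|^2. \tag{3}$$

*Proof.* The derivative bounds follow from (A1).

Fix a label $\sigma$, a point $x$ and a unit vector $e$. Mix $P_\sigma$ with an atom of mass $t$ at $x$, and call the resulting state $P^t$. Apply (A2) with $\xi=e$ on the added atom and $\xi=0$ elsewhere. Since $|v|\le t/J$, we get
$$(t/J)\langle e,\nabla^2\Psi_{P^t}(x)e\rangle+(t/J)^2\ge\mu t/J.$$
Divide by $t/J$ and let $t\to0$.

For (3), integrate (A2) along the segment from $X$ to $\tilde X$ and use $|\delta|^2\le\mathbb E|\tilde X-X|^2$. ∎

### Proof of Proposition 1

Center the two maps that depend on a score:
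$$\hat g(\tilde P,\cdot)=g(\tilde P,\cdot)-\mathbb E_{\tilde P}\,g(\tilde P,\cdot),\qquad \hat\nu(P,\cdot)=\nu(P,\cdot)-\mathbb E_P\,\nu(P,\cdot).$$
Let $K$ bound the norms of $\lambda,h,\hat g,\hat\nu$, and let $\Theta=\mathcal A$ be the ball of radius $K$ in $\mathbb R^k$. Define
$$f(x,\theta,\alpha)=\sup_{|y|\le1,\ |w|\le K}\Big\{\langle y,x\rangle-\langle w,\theta\rangle+\inf_{\tilde P,\tilde x}\big[F(\tilde P)+\langle\alpha,\hat g(\tilde P,\tilde x)\rangle+\langle w,h(\tilde P)\rangle-\langle y,\tilde x\rangle\big]\Big\}, \tag{4}$$
where $\tilde x$ has the label of $x$.

This function is finite, $1$-Lipschitz in $x$, and $K$-Lipschitz in each of $\theta,\alpha$. It is a supremum of affine functions of $(x,\theta)$, so it is jointly convex in them. The expression in braces is jointly concave in $(y,w,\alpha)$, so $f$ is concave in $\alpha$.

Fix $P$. At $\theta=h(P)$, choosing $(\tilde P,\tilde x)=(P,x)$ in the infimum gives
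$$f(x,h(P),\alpha)\le F(P)+\langle\alpha,\hat g(P,x)\rangle.$$
Hence $\mathbb E_Pf(X,h(P),\alpha)\le F(P)$ for every $\alpha$.

At $\alpha=\lambda(P)$, choose $y=\nabla\Psi_P(x)$ and $w=\hat\nu(P,x)$. The square bracket in (4) then equals
$$F(P)-\operatorname{gap}(P,\tilde P)+A(\tilde x)+B(x)-\langle y,\tilde x\rangle.$$
By (2) and the assumption on the gap, this is at least $F(P)-\langle y,x\rangle$. Thus
$$f(x,\theta,\lambda(P))\ge F(P)-\langle\hat\nu(P,x),\theta\rangle,$$
and $\mathbb E_Pf(X,\theta,\lambda(P))\ge F(P)$ for every $\theta$.

So $(h(P),\lambda(P))$ is a saddle point with value $F(P)$. Dividing $f$ by $J$ gives the form in Definition 1. ∎

### Proof of Proposition 2

Write $\Psi=\Psi_P$, $H=\nabla^2\Phi(u)$ and $\gamma=\mu/10$. Put
$$\chi(x)=\nabla\phi(x)\,\nabla^2\Psi(x)^{-1}\nabla\phi(x)^\top,\qquad \bar\chi=\mathbb E_P\chi(X),\qquad z=(\bar\chi+\gamma\,\mathrm{Id})^{-1}\delta .$$
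Then $|z|\le|\delta|/\gamma$. Define
$$A(\tilde x)=\Psi(\tilde x)-\langle z,\phi(\tilde x)\rangle,\qquad B(x)=-A(x)+\tfrac12\langle z,\chi(x)z\rangle+\tfrac\gamma2|z|^2+\frac{8|z|^4}{\gamma\mu^6}.$$

**Size.** The vector $z$ is affine in $\tilde u$. So $A$ is a combination of the functions $\phi_i(\tilde x)$ and $\tilde u_j\phi_i(\tilde x)$, with coefficients depending on $P$. Likewise, $B$ is a polynomial of degree at most four in $\tilde u$, with coefficients depending on $(P,x)$. All coefficients are bounded in terms of $r$ and $\mu$, and $(r+1)^4$ terms suffice.

**Inequality (2).** Let $e=\tilde x-x$ and
$$Z=\langle z,\phi(\tilde x)-\phi(x)\rangle-\big[\Psi(\tilde x)-\Psi(x)-\langle\nabla\Psi(x),e\rangle\big].$$
We must show that $Z\le A(x)+B(x)$, whose right side is nonnegative. Lemma 1 gives $Z\le|z||e|-\mu|e|^2/2$, which settles the case $|e|\ge2|z|/\mu$. Otherwise, Taylor's theorem gives
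$$Z\le\langle z,\nabla\phi(x)e\rangle-\tfrac12\langle e,\nabla^2\Psi(x)e\rangle+\tfrac12|z||e|^2+\tfrac16|e|^3\le\tfrac12\langle z,\chi(x)z\rangle+\frac{4|z|^3}{\mu^3}.$$
By the AM-GM inequality, $4|z|^3/\mu^3\le\gamma|z|^2/2+8|z|^4/(\gamma\mu^6)$. This proves (2).

**Gap.** Since $\langle z,(\bar\chi+\gamma\,\mathrm{Id})z\rangle=\langle z,\delta\rangle$,
$$\mathbb E_{\tilde P}A+\mathbb E_PB=\langle\nabla\Phi(u),\delta\rangle-\tfrac12\langle z,\delta\rangle+\frac{8|z|^4}{\gamma\mu^6}.$$
Expanding $\Phi(\tilde u)$ to second order yields
$$\operatorname{gap}\le-\tfrac12\big(\langle z,\delta\rangle+\langle\delta,H\delta\rangle\big)+\tfrac16|\delta|^3+\frac{8|\delta|^4}{\gamma^5\mu^6}. \tag{5}$$
As $|\delta|\le2$, the last two terms sum to at most $\Lambda|\delta|^3$.

Apply (A2) to $\xi=\nabla^2\Psi(X)^{-1}\nabla\phi(X)^\top z$. Here $v=\bar\chi z$ and $|v|^2\le\mathbb E|\xi|^2$, so
$$\langle z,\bar\chi z\rangle+\langle v,Hv\rangle\ge\mu|v|^2 .$$
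Let $H_1=H-\frac\mu2\mathrm{Id}$, whose norm is at most $2$. Using $\delta=v+\gamma z$, we obtain
$$\langle z,\delta\rangle+\langle\delta,H_1\delta\rangle\ge\tfrac\mu2|v|^2-4\gamma|v||z|+(\gamma-2\gamma^2)|z|^2\ge0.$$
The last step holds because $16\gamma^2\le2\mu(\gamma-2\gamma^2)$ for $\gamma=\mu/10$ and $\mu\le1$. Thus the first term of (5) is at most $-\mu|\delta|^2/4$. ∎

### Proof of Proposition 3

By (3), it suffices to construct $A,B$ satisfying (2) and a coupling with
$$\mathbb E_{\tilde P}A+\mathbb E_PB\le\mathbb E\langle\nabla\Psi_P(X),\tilde X-X\rangle+4/m. \tag{6}$$

**Scalar scores.** We treat each label separately. Let $q,\tilde q$ be the quantile functions of its two distributions. The function $\psi=\Psi_P'$ is increasing and takes values in $[-1,1]$. Put
$$y_0=-1,\qquad y_i=\psi(q(i/m)),\quad \tau_i=\tilde q(i/m)\quad(1\le i\le m),\qquad y_{m+1}=\tau_{m+1}=1.$$
For $1\le i\le m+1$, let $d_i=y_i-y_{i-1}$ and $c_i(x)=\min\{(\psi(x)-y_{i-1})_+,d_i\}$. Then $\psi(x)=-1+\sum_ic_i(x)$. Define
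$$A(\tilde x)=-\tilde x+\sum_id_i(\tilde x-\tau_i)_+,\qquad B(x)=\sum_ic_i(x)\tau_i-x\psi(x).$$
These have the required form, with $m+2$ terms per label and all factors bounded by $2$. Since $0\le c_i\le d_i$,
$$A(\tilde x)+B(x)-\psi(x)(\tilde x-x)=\sum_i\big[d_i(\tilde x-\tau_i)_+-c_i(x)(\tilde x-\tau_i)\big]\ge0,$$
which is (2).

Now take $(x,\tilde x)=(q(t),\tilde q(t))$ with $t\in((j-1)/m,j/m]$. For $i<j$ we have $c_i=d_i$ and $\tilde x\ge\tau_i$. For $i>j$ we have $c_i=0$ and $\tilde x\le\tau_i$. All these summands vanish, and the summand $i=j$ is at most $2d_j$. Integrating over $t$ gives a mean slack of at most $\frac2m\sum_jd_j\le\frac4m$. This is (6) for the quantile coupling.

**Vector scores.** By compactness, there are finitely many states $P^j$ such that every $\tilde P$ has a coupling with some $P^j$, $j=j(\tilde P)$, satisfying $\mathbb E|\tilde X-X^j|\le1/m$.

Apply Kantorovich duality (Villani 2009, Theorem 5.10) to each label, with the continuous reward $\langle\nabla\Psi_P(x),\tilde x-x\rangle$. It gives functions $A^j,B^j$ satisfying (2) and a coupling with
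$$\mathbb E_{P^j}A^j+\mathbb E_PB^j=\mathbb E\langle\nabla\Psi_P(X),X^j-X\rangle.$$
The reward is $1$-Lipschitz in $\tilde x$. Passing to conjugate potentials, we may therefore take $A^j$ to be $1$-Lipschitz with $A^j(0)=0$, and $B^j$ to be continuous with $|B^j|\le3$.

Let $[\tilde x]$ be a nearest point of a fixed finite $1/m$-net of $I$, with ties broken in a fixed order. For $j=j(\tilde P)$, set $A(\tilde x)=A^j([\tilde x])+1/m$ and $B=B^j$. The dependence on $(\tilde P,\tilde x)$ is through finitely many indicators, so the size is finite.

We have $A^j\le A\le A^j+2/m$, so (2) holds and $\mathbb E_{\tilde P}A\le\mathbb E_{P^j}A^j+3/m$. Gluing the two couplings and replacing $X^j$ by $\tilde X$ costs at most another $1/m$. This proves (6). ∎

### Proof of Proposition 4

Let $W=6\sqrt r/\eta^2$. Draw $w_1,\dots,w_M$ independently and uniformly from $[-W,W]^r$, and put
$$c(\delta)=\frac1M\sum_i\cos\langle w_i,\delta\rangle.$$
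If $|\delta|\ge\eta$, some coordinate of $\delta$ has absolute value at least $\eta/\sqrt r$. Hence
$$|\mathbb E\,c(\delta)|=\prod_j\Big|\frac{\sin W\delta_j}{W\delta_j}\Big|\le\frac\eta6 .$$
The function $c$ is $(6r/\eta^2)$-Lipschitz. The shell $\eta\le|\delta|\le2$ has an $\eta^3/(36r)$-net with at most $(Cr/\eta^3)^r$ points.

By Hoeffding's inequality, at each net point $c$ differs from its mean by more than $\eta/6$ with probability at most $2e^{-M\eta^2/72}$. A union bound shows that some choice with $M\le Cr\eta^{-2}\ln(2r/\eta)$ has $|c|\le\eta/2$ on the whole shell.

Set $\omega=c(\tilde u-u)^2$. Then $\omega|\delta|\le\eta$, both on the shell and inside it. Also
$$1-\omega\le2(1-c)\le\max_i|w_i|^2|\delta|^2\le\Gamma|\delta|^2.$$
Expanding the cosines of differences writes $\omega$ as a sum of $4M^2$ products with factors bounded by $1$. ∎

### Proof of Theorem 1

Take $\eta=\mu/(8\Lambda)$ in Proposition 4 and $m=\lceil32\Gamma/\mu\rceil$ in Proposition 3. Form $\omega(u,\tilde u)$ times the local certificate plus $1-\omega(u,\tilde u)$ times the global one.

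The weights do not depend on the scores $x,\tilde x$. So (2) is preserved, and the gaps combine with the same weights:
$$\operatorname{gap}\le-\tfrac\mu4|\delta|^2+\Lambda\omega|\delta|^3+\frac{4(1-\omega)}m\le\Big(-\frac\mu4+\Lambda\eta+\frac{4\Gamma}m\Big)|\delta|^2\le0 .$$
Multiplying by $\omega$ or $1-\omega$ increases the size by a factor of at most $4M^2+1$. The size is therefore finite. When $D=1$, it is at most $(CJr/\mu)^C$, and all factors are bounded in terms of $J,r,\mu$. Proposition 1 completes the proof. ∎

## AUC Formulations

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose that $\|e\|_{C^8[-2,2]}\le b$ and that $e(s-t)$ has rank $n$ on $[-1,1]^2$. Then $e(s-t)=\langle p_+(s),p_-(t)\rangle$ for $C^3$ maps $p_\pm:[-1,1]\to\mathbb R^n$ with $|p_\pm^{(j)}|^2\le C_0b$ for $0\le j\le3$.*

*Proof.* Let $\mathcal H$ be the Sobolev space $H^4(-1,1)$. The kernel has norm at most $10b$ in $\mathcal H\otimes\mathcal H$. Its singular value decomposition is $\sum_{i\le n}a_i\,e_i^+(s)e_i^-(t)$, with orthonormal families $e_i^\pm$ and $0\le a_i\le10b$. Put $p_\pm=(\sqrt{a_i}\,e_i^\pm)_i$.

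For $j\le3$, evaluating the $j$th derivative at a point is a uniformly bounded functional on $\mathcal H$. Bessel's inequality gives $\sum_i|(e_i^\pm)^{(j)}(x)|^2\le C$, and the claim follows. ∎

**Lemma 3.** *Take points $s_0,\dots,s_n,t_0,\dots,t_n\in[0,R]$, and define the $n\times n$ matrix*
$$M_{ij}=\ell(s_i-t_j)-\ell(s_{i-1}-t_j)-\ell(s_i-t_{j-1})+\ell(s_{i-1}-t_{j-1}).$$
*Every convex formulation with $\min(k_1,k_2)<n$ has error $\varepsilon\ge\sigma_{\min}(M)/(8(n+1)^2)$.*

*Proof.* Shrink $\Theta$ and $\mathcal A$ slightly toward relative interior points. By uniform continuity, this changes the error arbitrarily little. We may therefore assume that subgradients in $\theta$ and supergradients in $\alpha$ exist and obey the sum rule.

Start from the uniform distributions on the $s_i$ and on the $t_j$. For $a,b\in\mathbb R^n$, move signed mass $a_i$ from $s_{i-1}$ to $s_i$, and signed mass $b_j$ from $t_{j-1}$ to $t_j$. The result is a state whenever $|a|,|b|\le c:=1/(2(n+1))$. Its risk is an affine function of $(a,b)$ plus $a^\top Mb$. Let $V(a,b)$ be the value of the formulation at this state, and let $(\theta^*,\alpha^*)$ be a saddle point at $(0,0)$.

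Suppose $k_1<n$. Choose subgradients in $\theta$ of the individual terms at $(\theta^*,\alpha^*)$ whose weighted sum certifies the optimality of $\theta^*$. Choose an orthogonal matrix $O$ with $a^\top MOa\le-\sigma_{\min}(M)|a|^2$ for all $a$.

The perturbation $(a,Oa)$ changes the weighted sum by a linear map of $a$ into $\mathbb R^{k_1}$. Take $a$ in its kernel with $|a|=c$. Then $\theta^*$ still minimizes against $\alpha^*$ at both states $\pm(a,Oa)$. So each value $V(\pm a,\pm Oa)$ is at least the corresponding objective at $(\theta^*,\alpha^*)$. That objective is affine in the perturbation, and hence
$$V(a,Oa)+V(-a,-Oa)-2V(0,0)\ge0 .$$
The same second difference of the risk is at most $-2c^2\sigma_{\min}(M)$. Thus $4\varepsilon\ge2c^2\sigma_{\min}(M)$.

If $k_2<n$, use supergradients in $\alpha$ and replace $O$ by $-O$. The second difference of $V$ is then nonpositive, while that of the risk is at least $2c^2\sigma_{\min}(M)$. ∎

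### Proof of Theorem 2

**Proof of 1).** Let $n\le\rho(\ell)$. Choose $s_1,\dots,s_n$ and $t_1,\dots,t_n$ on which the kernel defining $\rho(\ell)$ is invertible, and put $s_0=t_0=0$. The matrix $M$ of Lemma 3 is obtained from this kernel matrix by invertible row and column differences. So $\varepsilon=0$ forces $k_1,k_2\ge n$.

The finite-rank characterization is classical (Levi-Civita 1913), and we include the short argument. The translates of an exponential polynomial span a finite-dimensional space, so its rank is finite.

Conversely, suppose $\rho(\ell)<\infty$. Then the functions $t\mapsto\ell(s-t)$, $s\in[0,R]$, span a finite-dimensional space $\mathcal V\subset C[0,R]$. For $0<s<R$, mollifying in $s$ gives smooth elements of $\mathcal V$ that converge to $\ell(s-\cdot)$. The smooth elements form a closed subspace, so $\ell$ is smooth on $(-R,R)$.

All derivatives in $s$ also belong to $\mathcal V$, so they are linearly dependent. Hence $\ell$ solves a constant-coefficient linear differential equation on $[s-R,s]$ and is an exponential polynomial there. These intervals overlap, so the exponential polynomials coincide. Continuity covers the endpoints $\pm R$.

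**Proof of 2).** Rescale so that $R=L=1$. Then $\|\ell\|_{C^9[-2,2]}\le1$ and $\ell''\ge\mu:=1/\kappa$. For scores in $[-1,1]$, define
$$G=\mathbb E\,\ell(S-T)+\mu(\mathbb ET)^2 .$$
For scores in $[0,1]$, we have $F_\ell=\min_{\tau\in[0,1]}G(S-\tau,T-\tau)$. Substituting $x-\tau$ for $x$ preserves joint convexity. It therefore suffices to formulate $G$, at the cost of one more minimized variable.

By Jackson's theorem, a $1$-Lipschitz function on $[-2,2]$ is uniformly within $C/n$ of a polynomial of degree $n$. Apply this to $\ell^{(8)}$ and integrate eight times. We obtain $\ell=\ell_0+\ell_1$, where $\ell_0$ is a polynomial of degree at most $C\kappa$ and $\|\ell_1\|_{C^8}\le\mu/(24C_0)$. In particular, $\ell_0''\ge\mu/2$ and $\|\ell_0\|_{C^8}\le2$. Split $G=G_0+G_1$, where
$$G_0=\mathbb E\,\ell_0(S-T)+\mu(\mathbb ET)^2-\tfrac\mu{16}(\mathbb ES^2+\mathbb ET^2),$$
$$G_1=\mathbb E\,\ell_1(S-T)+\tfrac\mu{16}(\mathbb ES^2+\mathbb ET^2).$$

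*The term $G_0$.* Let the positive and negative scores move with velocities $\xi$ and $\zeta$, whose means are $a$ and $b$. The second derivative of $G_0$ is at least
$$\tfrac\mu2\big[\operatorname{Var}\xi+\operatorname{Var}\zeta+(a-b)^2+4b^2\big]-\tfrac\mu8(\mathbb E\xi^2+\mathbb E\zeta^2)\ \ge\ \tfrac\mu8(\mathbb E\xi^2+\mathbb E\zeta^2),$$
because $(a-b)^2+4b^2\ge(a^2+b^2)/2$.

Lemma 2 writes $\ell_0(s-t)=\langle p^0_+(s),p^0_-(t)\rangle$. Then $G_0$ is a quadratic polynomial in the mean of
$$\phi_+(s)=(p^0_+(s),s^2,0,0,0),\qquad\phi_-(t)=(0,0,p^0_-(t),t,t^2).$$
All the norms in (A1) are bounded by absolute constants. After rescaling by such constants, Theorem 1 applies with $J=2$, $r\le C\kappa$ and modulus $\mu/C$. It gives an exact convex formulation of $G_0$ with at most $C\kappa^C$ variables on each side.

*The term $G_1$.* The minors of the kernel defining $\rho(\ell)$ are analytic. So this kernel has the same rank on $[-1,1]^2$ as on $[0,1]^2$. Hence $\ell_1(s-t)$ has rank $n\le\rho(\ell)+C\kappa$.

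Lemma 2 factors it through maps $p_\pm$ with $|p_\pm^{(j)}|\le\beta$ for $j\le3$, where $\beta^2=\mu/24$. On the balls $|\theta|,|\alpha|\le\beta$ of $\mathbb R^n$, put
$$f_\pm(x,\theta,\alpha)=\langle\alpha\pm\theta,p_\pm(x)\rangle+\tfrac12(|\theta|^2-|\alpha|^2)+\tfrac32\beta^2x^2 .$$
The saddle point of (1) lies in these balls, and $\frac32\beta^2=\frac\mu{16}$. So the value is $G_1$.

Each $f_\pm$ is concave in $\alpha$. Its Hessian in $(x,\theta)$ has the identity as its $\theta\theta$ block and a mixed block of norm at most $\beta$. Its $xx$ entry is at least $3\beta^2-2\beta^2=\beta^2$. The Schur complement is nonnegative, so $f_\pm$ is jointly convex.

Adding the two formulations, with separate auxiliary variables, gives the stated size. The Lipschitz constants and diameters for $G_1$ do not depend on $n$, and those for $G_0$ are bounded in terms of $\kappa$. ∎

### Proof of Theorem 3

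**Upper bounds.** Suppose that $\ell(2R\,\cdot)$ is analytic inside the Bernstein ellipse with parameter $\beta_0>1$. For every $\beta\in(1,\beta_0)$, its Chebyshev coefficients are $O(\beta^{-n})$ (Trefethen 2013, Theorem 8.1). The degree-$n$ truncations $\ell_n$ therefore have uniform error $O(\beta^{-n})$, and they converge to $\ell$ in $C^9[-2R,2R]$.

For large $n$, we thus have $\ell_n''>0$, and the parameters $L,\kappa$ of $\ell_n$ are at most twice those of $\ell$. Also $\rho(\ell_n)\le n$. Applying Theorem 2 to $\ell_n$ gives
$$N(\ell,\varepsilon)\le\frac{\ln(1/\varepsilon)}{\ln\beta}+O(1),$$
with uniformly bounded Lipschitz constants and diameters.

The logistic loss is analytic for $|\operatorname{Im}z|<\pi$, so we may take $\ln\beta_0=\operatorname{arsinh}(\pi/(2R))$. For $R\ge1$, concavity gives $\ln\beta_0\ge\operatorname{arsinh}(\pi/2)/R>1.2/R$. This proves the stated upper bound for small $\varepsilon$.

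**Lower bound.** Let $n=\min(k_1,k_2)+1$ and $w=R/n$, and take $s_i=t_i=iw$ in Lemma 3. The logistic density $\ell''$ is even, so $M$ is symmetric. Its Fourier transform is $\pi\xi/\sinh(\pi\xi)$, which is at least $e^{-\pi|\xi|}$.

For $a\in\mathbb R^n$, let $g$ equal $a_j$ on $((j-1)w,jw]$ and vanish outside $(0,R]$. Then
$$-a^\top Ma=\iint g(s)g(t)\,\ell''(s-t)\,ds\,dt=\frac1{2\pi}\int\frac{\pi\xi}{\sinh\pi\xi}\,|\hat g(\xi)|^2\,d\xi .$$
For $|\xi|\le\pi/w$, we have
$$|\hat g(\xi)|^2\ge\frac{4w^2}{\pi^2}\Big|\sum_ja_je^{-\mathrm ijw\xi}\Big|^2.$$
The squared sum has integral $2\pi|a|^2/w$ over this interval. Hence $\sigma_{\min}(M)\ge(4w/\pi^2)e^{-\pi^2/w}$, and Lemma 3 gives
$$\varepsilon\ge\frac{R\,e^{-\pi^2n/R}}{2\pi^2\,n(n+1)^2}.$$
It follows that $\min(k_1,k_2)\ge(R/\pi^2-o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. Since $\pi^2<10$, the proof is complete. ∎
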